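# Trust Is a Vote: A Quorum Law for Federated Coordinate Trust Modulation under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

FedACT amplifies the coordinates on which a corrected Adam direction agrees with the local gradient, and reuses the amplified update as the next global correction. Its server only averages, yet we show that this loop makes it a voting procedure. The hyperparameters define a ***quorum*** $q$, and the iterates can converge only to a point where no coordinate direction is supported by more than a fraction $q$ of the clients' stochastic gradients. Gradient magnitudes do not enter this condition. For $q<1/2$, the method almost surely fails to converge on every problem with nondegenerate noise. For $1/2<q<1$ and separable convex clients, it concentrates from any initialization on a coordinate-wise quantile box, which shrinks to the median as $q\downarrow1/2$. For $2/3\le q<1$ and small stepsizes, its breakdown point under data corruption is $1-q$, up to the sign noise of the honest clients. At the default $q=1$, one client can send the model to infinity. The proofs retain both Adam moments and all local steps. They cover the original gate for trust ratios $\tau\le q/(1+q)$, and every trust ratio if negative scores are never amplified.

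## 1 Introduction

Li et al. (2026) introduced FedACT for federated Transformer training. A client mixes its Adam direction $h$ with the previous global update $\Delta$ to form $u=(1-\rho)h+\rho\Delta$. It scores coordinate $j$ by $u_jg_j$, where $g$ is its stochastic gradient. The best fraction $\tau$ of the coordinates is multiplied by $\alpha$ and the rest by $\gamma$, with defaults $\alpha=1/\tau$ and $\gamma=\tau$.

The existing analysis treats this gate as a perturbation of descent on the average loss, and it requires $\rho<\tau$. However, the recommended setting has $\rho=\tau$, and eight of the reported ablation settings have $\rho>\tau$. There a coordinate of $\Delta$ can grow or shrink geometrically according to how many clients agree with it. We therefore ask: ***does FedACT weigh its clients or count them, and if it counts, how many are needed to overrule the rest?***

The required fraction is
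$$
q=\frac{1/\rho-\gamma}{\alpha-\gamma}.\tag{1}
$$
It does not depend on the cohort size, the number of local steps, or the Adam parameters. Our contributions are the following.

- **A quorum law.** FedACT leaves any point where a direction has support above $q$ in $o(1/\eta)$ rounds, where $\eta$ is the stepsize. If all directions have support below $q$, leaving takes $\Omega(1/\eta)$ rounds. No convexity is needed.
- **An implicit objective.** For separable convex clients, FedACT dissipates an energy whose potential is a smoothed mean $\ell_1$ distance to the client optima. This gives global concentration on a quantile box.
- **A breakdown point.** We give matching conditions under which corrupted clients can and cannot drag the model away. At $q=2/3$, the threshold is one third.

## 2 Related Work

**Global Correction in Federated Optimization.** FedCM (Xu et al. 2021) and FedAvg-M (Cheng et al. 2024) feed the previous global update into local steps with a fixed coefficient below one. For FedACT, Li et al. (2026) prove convergence to a stationary neighborhood when $\rho<\tau$, with full participation and a predictable preconditioner in place of Adam. We know of no published analysis for $\rho>\tau$.

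**Alignment Gates.** The gate comes from cautious optimizers (Liang et al. 2024) and MGUP (Chang and Yuan 2025). Chang and Yuan give a counterexample for cautious Adam, and AlSuwaidi et al. (2026) exhibit bias caused by a tensor-wise gate. These methods do not store the gated update, so their gains do not compound. The closest mechanism is Rprop (Riedmiller and Braun 1993), which deliberately multiplies coordinate stepsizes according to sign agreement.

**Voting and Robust Aggregation.** Coordinate-wise medians (Yin et al. 2018), sign majorities (Bernstein et al. 2019; Paz et al. 2026), and sign thresholds (Ozdayi et al. 2021) place an explicit nonlinear rule at the server. Chen et al. (2020) study the resulting gap between median and mean. In FedACT nobody tallies signs, and the vote arises across rounds. Averaging cannot withstand arbitrary messages (Blanchard et al. 2017). Our corrupted clients instead follow the protocol on bad data, as in Peng et al. (2024).

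**Proof Ideas.** That rare excursions of a random linear recursion can dominate its moments goes back to Kesten (1973); see Hodgkinson and Mahoney (2021) for optimizers. Our energy inequality has the form familiar from inertial methods with dry friction (Adly and Attouch 2020), where the friction is added by design.

## 3 Motivation: From Coordinate Trust to a Vote

This section is informal.

**Observation 1: The feedback gain is a head count.** If a fraction $y$ of the local steps in a round trust coordinate $j$, then up to a bounded term $\Delta_j$ is multiplied by
$$
a(y)=\rho\big(\gamma+(\alpha-\gamma)y\big)=1+\kappa(y-q),\qquad \kappa=\rho(\alpha-\gamma).
$$
A dominant coordinate is trusted essentially when $g_j$ has the sign of $\Delta_j$. Its mean therefore grows when that sign has support above $q$.

**Observation 2: A supermajority acts as friction.** Consider one coordinate, and let $M(x)$ be the mean distance from $x$ to the client optima. A short move with support $y$ lowers $M$ by $2y-1$ per unit length. It also raises the step length by $\kappa(y-q)$ per unit length. Hence $M+(2/\kappa)\times(\text{step length})$ falls by $2q-1$ per unit length, whatever the vote.

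Two obstacles separate these observations from proofs. Coordinates compete for a fixed number of trusted places. Also, growth of the mean may be carried entirely by rare events.

## 4 Setting

Let $d\ge2$, and write $\|\cdot\|$ for the maximum norm. Fix $0<\rho<1$, $\alpha>\gamma>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, and $\epsilon>0$. As in the theory of Li et al., weight decay is zero.

Round $r$ starts from $(x_r,\Delta_r,v_r)$, with $\Delta_0=v_0=0$. The server samples $S$ of the $N$ clients uniformly. Each takes $K$ steps from $x_r$, starting with first moment $0$ and second moment $v_r$. A step draws a fresh stochastic gradient $g$, updates the bias-corrected Adam moments, and forms
$$
h=\frac{\hat m}{\sqrt{\hat v}+\epsilon},\qquad u=(1-\rho)h+\rho\Delta_r,\qquad s=u\odot g.
$$
The client moves by $-\eta_r\phi\odot u$, where $\phi_j=\alpha$ if $j$ is trusted and $\phi_j=\gamma$ otherwise. The server averages the final second moments and sets
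$$
\Delta_{r+1}=\frac1{SK}\sum_{\text{local steps}}\phi\odot u,\qquad x_{r+1}=x_r-\eta_rK\Delta_{r+1}.
$$

The original gate, **ACT**, trusts the $k=\lfloor\tau d\rfloor$ largest scores, where $1\le k<d$. We call a gate **guarded** if it never trusts a negative score and always trusts a positive score that is the strict maximum. Examples are ACT restricted to positive scores and the Cautious-MGUP sign rule applied to $s$.

**Assumption 1 (Gate).** We have $q>0$. Either the gate is guarded, or it is ACT and $\min\{1,k/(d-k+1)\}<q$.

For ACT this holds whenever $\tau\le q/(1+q)$. That includes the default $\rho=\tau=1/2$, and every $\tau\le1/3$ when $q\ge1/2$.

**Assumption 2 (Bounded, nondegenerate gradients).** There are $G,C_0,c_0,b>0$ such that, for every client $i$ and query point $x$:

1. $\|g\|\le G$, and $\Pr(|g_j|\le t)\le C_0t$ for all $j$ and $t\geq0$;
2. the law of $g$ dominates $c_0$ times Lebesgue measure on $[-b,b]^d$;
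3. the functions $\pi_{ij}(x)=\Pr(g_j>0)$ are uniformly continuous.

Define the vote shares and the **quorum set** by
$$
\pi_j=\frac1N\sum_i\pi_{ij},\qquad \pi^*=\max_j\max\{\pi_j,1-\pi_j\},\qquad Q=\{x:\pi^*(x)\le q\}.
$$
Multiplying any client's loss by a positive constant leaves $Q$ unchanged.

## 5 Convergence Analysis

Proofs are in Appendix A. Constants $c,C>0$ may depend on the problem, the fixed hyperparameters, and the stated tolerances. They never depend on $\eta$ or the horizon $R$.

**Theorem 1 (Quorum law).** *Suppose Assumptions 1 and 2 hold. In (a) and (b), fix a sufficiently small $\ell>0$, use a sufficiently small constant stepsize $\eta$, and let $T_\ell=\min\{r:\|x_r-x_0\|>\ell\}$.*

*(a) If $\pi^*(x_0)<q$, then $\Pr(T_\ell\le R)\le C\eta R$ for all $R$.*

*(b) If $\pi^*(x_0)>q$, then $\mathbb ET_\ell\le\eta^{-1+c}$.*

*(c) Let $\eta_r=\eta(r+1)^{-p}$ with any $\eta>0$ and $p\in(0,1]$. Almost surely, if $x_r$ converges, its limit lies in $Q$. In particular, if $q<1/2$, then $x_r$ almost surely does not converge.*

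Thus even an exact minimizer of the average loss is ruled out if it lies outside $Q$. The next theorem shows that the iterates find $Q$ under a structural condition.

**Assumption 3 (Nearly monotone votes).** There are nondecreasing functions $w_{ij}:\mathbb R\to[-1,1]$ and numbers $\chi_i\ge0$ with
$$
|2\pi_{ij}(x)-1-w_{ij}(x_j)|\le\chi_i\quad\text{for all }i,j,x.
$$
With $w_j=N^{-1}\sum_iw_{ij}$, the convex function $M(x)=\sum_j\int_0^{x_j}w_j(t)\,dt$ is bounded below. Put $\chi=N^{-1}\sum_i\chi_i$ and $M_0=M(x_0)-\inf M$.

This holds with $\chi=0$ for separable convex clients that have minimizers and additive symmetric noise independent of $x$. Then $\pi_j$ is a noise-smoothed distribution function of the client minimizers in coordinate $j$. The set $Q$ is the box between the $(1-q)$- and $q$-quantiles, and $M$ is minimized at the median. Positive $\chi$ allows coupled coordinates and nonconvex clients.

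**Theorem 2 (Global concentration).** *Suppose Assumptions 1–3 hold and $\chi<2q-1$. For every $x_0$, every constant stepsize $\eta$, and every $R\ge1$,*
$$
\mathbb E\sum_{r=1}^R\|x_r-x_{r-1}\|_1\le\frac{2M_0}{2q-1-\chi}+C\eta R.\tag{2}
$$
*For every $\delta>0$ and all sufficiently small $\eta$,*
$$
\frac1R\sum_{r<R}\Pr\big(\pi^*(x_r)\ge q+\delta\big)\le C\eta^{c}\Big(1+\frac{1+M_0}{\eta R}\Big).\tag{3}
$$

The bound (3) already tends to zero at $R=\lceil\eta^{-1+c/2}\rceil$, a horizon over which a method with steps of size $O(\eta)$ barely moves. By Theorem 1(a), no smaller quorum can replace $q$ at this horizon.

For $\chi=0$, the requirement $q>1/2$ is sharp up to the endpoint: if $q<1/2$, both (2) and (3) fail on every problem. With the default $\alpha$ and $\gamma$, the range $1/2<q<1$ is
$$
\tau<\rho<\frac{2\tau}{1+\tau^2}.
$$

Now let a fraction $\omega$ of the clients be **corrupted**. They follow the protocol, but their gradient laws are arbitrary subject to Assumption 2, with any constants.

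**Theorem 3 (Breakdown point).** *Suppose Assumptions 1 and 2 hold and the stepsize is constant.*

*(a) Suppose each honest $\pi_{ij}(x)$ is a nondecreasing function of $x_j$ alone. Suppose the honest average is at least $\bar\pi$ for $x_j>X$ and at most $1-\bar\pi$ for $x_j<-X$, for every $j$. If $\omega<2q-1$ and $(1-\omega)\bar\pi>q$, then for every corruption,*
$$
\lim_{\eta\to0}\ \limsup_{R\to\infty}\frac1R\sum_{r<R}\Pr(\|x_r\|>X)=0.
$$

*(b) If $S=N$ and $\omega>\max\{0,1-q\}$, then for any honest clients there is a corruption under which, for every $\eta$, every coordinate of $x_r$ tends to $-\infty$ almost surely.*

For $2/3\le q<1$ we have $1-q\le2q-1$, so the two thresholds meet at $1-q$ as $\bar\pi\to1$. For example, the unmodified gate with $\tau=1/3$ and $\rho=9/19$ has $q=2/3$ and threshold $1/3$.

## 6 Comparison with the Reported Ablations

We ran no experiments. Li et al. report one CIFAR-100 sweep over $\rho$ and another over $(\tau,\gamma)$. We read unspecified parameters as their defaults, including $\alpha=1/\tau$. The table lists accuracy (%) for the default and for every setting with $q<1$, sorted by (1).

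| $q$ | $(\rho,\tau,\gamma)$ | ViT, Dir-0.6 | Swin, Dir-0.6 | ViT, Dir-0.1 | Swin, Dir-0.1 |
|---|---|---|---|---|---|
| 1.00 | (0.5, 0.5, 0.5) | 43.58 | 52.23 | 42.03 | 48.50 |
| 0.78 | (0.6, 0.5, 0.5) | 40.93 | 51.87 | 24.06 | 18.19 |
| 0.60 | (0.5, 0.3, 0) | 21.43 | 12.90 | 12.58 | 6.55 |
| 0.59 | (0.5, 0.3, 0.1) | 20.77 | 12.04 | 12.28 | 6.32 |
| 0.56 | (0.75, 0.5, 0.5) | 18.11 | 11.93 | 11.83 | 7.22 |
| 0.53 | (0.5, 0.3, 0.5) | 17.79 | 10.24 | 11.61 | 6.00 |
| 0.50 | (0.8, 0.5, 0.5) | 16.44 | 10.00 | 9.79 | 6.93 |
| 0.45 | (0.5, 0.3, 0.9) | 14.86 | 8.81 | 10.17 | 5.61 |
| 0.41 | (0.9, 0.5, 0.5) | 12.57 | 8.08 | 8.01 | 4.92 |

The quorum interleaves the two sweeps and orders both Dir-0.6 columns exactly. The other columns have one and five inverted pairs out of 36. This is retrospective evidence from a single seed that $q$ is the relevant parameter, and it is not a consequence of our theorems. The table also cautions against using a small quorum for Transformers.

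## 7 Conclusion

Feeding a trust-modulated update back as a global correction turns averaging into a coordinate-wise vote. One quorum restricts the possible limits, identifies the quantile box that attracts the iterates, and sets the breakdown point. The default parameters sit exactly at unanimity.

## Appendix A: Convergence Analysis

Assumptions 1 and 2 hold throughout. Let $\mathcal F_r$ be the history before round $r$. In one-round estimates, we omit $r$, mark the next round by a superscript $+$, and condition on $\mathcal F_r$.

### A.1 Consequences of the Algorithm

The vector $\hat m$ is a convex combination of the client's gradients in the current round. Each of these gradients satisfies $(1-\beta_2)\beta_2^Kg_j^2\le\hat v_j$. Also $v_j\le G^2$. Hence
$$
\|h\|\le H:=\big((1-\beta_2)\beta_2^K\big)^{-1/2},\qquad \hat v_j\le G^2/(1-\beta_2).
$$
If $F_j$ is the fraction of the round's steps that trust $j$, then
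$$
|\Delta_j^+-a(F_j)\Delta_j|\le\alpha H.\tag{4}
$$
Put $D=1+\|\Delta\|$. For ACT, define
$$
n=d-k+1\geq2,\qquad \theta=a(\min\{1,k/n\}),\qquad \Gamma=\Gamma(\Delta)=\max_{|I|=n}\prod_{j\in I}|\Delta_j|^{1/n}.
$$
For a guarded gate, put $n=2$, $\theta=a(0)$, and $\Gamma=0$. In both cases $\rho\gamma\le\theta<1$ and $\Gamma\le\|\Delta\|$.

**Lemma 1 (Trusted negative scores).** *We have*
$$
\Gamma^+\le\theta\Gamma+CD^{1-1/n}.\tag{5}
$$
*If a step trusts $j$ with $s_j<0$, then some $j'$ with $s_{j'}<0$ satisfies*
$$
|u_jg_j|\le(\Gamma+H)|g_{j'}|.\tag{6}
$$

*Proof.* Only ACT needs an argument. By (4), for $|I|=n$,
$$
\prod_I|\Delta_j^+|\le\prod_Ia(F_j)|\Delta_j|+CD^{n-1}.
$$
Since $\sum_IF_j\le\min\{n,k\}$, the AM–GM inequality gives $\prod_Ia(F_j)^{1/n}\le\theta$. Taking $n$th roots proves (5).

For (6), consider $j$ and the $d-k$ untrusted coordinates. All $n$ have score at most $s_j<0$. One of them, $j'$, has $|\Delta_{j'}|\le\Gamma$, and thus $|u_{j'}|\le\Gamma+H$. ∎

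A **motion** is a signed coordinate $e=(j,\sigma)$ with $\sigma=\pm1$. Let $z_e=\max\{\sigma\Delta_j,0\}$. Let $\pi_e$ be $\pi_j$ if $\sigma=1$ and $1-\pi_j$ otherwise. Let $Y_e$ be the fraction of the round's steps with $\sigma g_j>0$, and put $A_e=a(Y_e)$.

**Lemma 2 (One-round gain).** *There are $\mathcal R_e\ge0$ with*
$$
z_e^+\le A_ez_e+\mathcal R_e,\qquad\mathbb E\mathcal R_e\le C(1+\Gamma).\tag{7}
$$
*Moreover,*
$$
\mathbb Ez_e^+\ge(\mathbb EA_e)z_e-C\big(1+\max_{j'\ne j}|\Delta_{j'}|\big).\tag{8}
$$
*There is $c_1\in(0,1)$ such that, for all $e\ne e'$,*
$$
\big(\mathbb E\sqrt{A_e}\big)^2\le\mathbb EA_e-c_1,\qquad \mathbb E\sqrt{A_eA_{e'}}\le\tfrac12(\mathbb EA_e+\mathbb EA_{e'})-c_1.\tag{9}
$$

*Proof.* If $\rho z_e\le2H$, then (7) and (8) follow from (4) by enlarging $C$. Otherwise $\sigma u_j\ge\rho z_e/2$ at every step.

By (6), a step that trusts $j$ although $\sigma g_j\le0$ has $|g_j|\le C(1+\Gamma)/z_e$. Assumption 2 then gives $z_e\,\mathbb E\max\{F_j-Y_e,0\}\le C(1+\Gamma)$. With (4), this proves (7).

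A step that does not trust $j$ although $\sigma g_j>0$ has $0<s_j\le s_{j'}$ for some $j'\ne j$. Thus $|g_j|\le C(1+\max_{j'\ne j}|\Delta_{j'}|)/z_e$, and (8) follows in the same way.

Finally, the events $\{Y_e=1,Y_{e'}=0\}$ and $\{Y_e=0\}$ have probability bounded below by Assumption 2. Hence $\operatorname{Var}\sqrt{A_e}$ and $\mathbb E(\sqrt{A_e}-\sqrt{A_{e'}})^2$ are bounded below, which gives (9). ∎

Because clients are sampled uniformly, $\mathbb EY_e$ is the average over all clients and steps of the expected support for $e$ at the local query point. These points lie within $\eta_rK\alpha(\|\Delta_r\|+H)$ of $x_r$. Uniform continuity therefore gives the following fact.

**(Locality)** For each $\varepsilon>0$ there is $\ell>0$ such that $|\mathbb EA_e-a(\pi_e(x))|\le\varepsilon$ whenever $\|x_r-x\|$, $\eta_rK\|\Delta_r\|$, and $\eta_r$ are all at most $\ell$.

### A.2 Escape from an Outvoted Point

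Call $e$ **$L$-prominent** if $D\le L(1+z_e)$.

**Lemma 3 (Steering).** *Let $q<1$. For all $L,L'\ge1$ there are $t_0,c>0$ with the following property. If $e=(j,\sigma)$ is $L$-prominent, then with conditional probability at least $c$, the value $z_e$ does not decrease during the next $t_0$ rounds and ends at or above $L'(1+\max_{j'\ne j}|\Delta_{j'}|)$.*

*Proof.* We choose $t_0$ first and a small $\xi\in(0,b)$ afterwards. Consider the event that every step of these rounds satisfies
$$
\sigma g_j\in[b/2,b],\qquad |g_{j'}|\in[\xi/2,\xi]\ \text{ and }\ g_{j'}\Delta_{j'}\le0\quad(j'\ne j),
$$
where $\Delta$ is the current round's correction. Its probability is bounded below. On it, $(1-\rho)\sigma h_j\ge h_0$ for a constant $h_0>0$ independent of $t_0$ and $\xi$.

*First phase.* Suppose that initially $\sigma\Delta_j<0$. Then $D\le L$, so $\|u\|\le U=U(L,t_0)$ throughout the $t_0$ rounds. If $j$ is trusted while $\sigma u_j<0$, the gate is ACT, and comparison with an untrusted score gives $|u_j|\le2U\xi/b$. So at every step,
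$$
\phi_j\sigma u_j\ge\gamma\sigma u_j-2\alpha U\xi/b.
$$
For small $\xi$, this yields $\sigma\Delta_j^+\ge\rho\gamma\,\sigma\Delta_j+\gamma h_0/2$. Since $\rho\gamma<1$, we reach $\sigma\Delta_j\ge0$ within $t_1=\lceil2L/(\gamma h_0)\rceil$ rounds.

*Second phase.* This phase starts when $\sigma\Delta_j\ge0$. Its initial value $D_0$ of $D$ satisfies $D_0\le C_L(1+z_e)$, with $C_L$ independent of $t_0$ and $\xi$. Now $s_j\ge h_0b/2$, while $s_{j'}\le H\xi$ for $j'\neq j$. For small $\xi$, coordinate $j$ is always trusted, so $z_e^+\ge\rho\alpha z_e+\alpha h_0$. Since $\rho\alpha>1$, after $t\ge1$ rounds of this phase,
$$
z_e\ge c_L(\rho\alpha)^tD_0,\qquad D\le C(\rho\alpha)^tD_0,\qquad\Gamma\le C(\rho\alpha)^{t(1-1/n)}D_0.
$$
The last two bounds use (4) and (5).

If $j'\ne j$ and $\rho|\Delta_{j'}|>H$, then $s_{j'}<0$. If such a coordinate is trusted, (6) gives $|u_{j'}|\le2(\Gamma+H)$, because $s_j$ is not among the negative scores. In all cases,
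$$
|\Delta_{j'}^+|\le\rho\gamma|\Delta_{j'}|+C(1+\Gamma).
$$
Thus $1+|\Delta_{j'}|\le C(\rho\alpha)^{t(1-1/n)}D_0$. The final ratio is at least $c_L(\rho\alpha)^{(t_0-t_1)/n}/C$, which exceeds $L'$ for large $t_0$. ∎

**Proposition 1 (Burst probability).** *For each $\delta>0$ there are $\ell,c,C,\eta_*>0$ with the following property. Suppose $\pi^*(x_r)\ge q+\delta$, and all stepsizes from round $r$ on are at most $\eta\le\eta_*$. Put*
$$
T=\lceil C\log(1/\eta)\rceil,\qquad \zeta=\min\{t\ge r:\|x_t-x_r\|>\ell\ \text{ or }\ \eta K\|\Delta_t\|>\ell\}.
$$
*Then $\Pr(\zeta\le r+T\mid\mathcal F_r)\ge\eta^{1-c}$.*

*Proof.* Necessarily $q<1$. Relabel round $r$ as $0$, now with an arbitrary correction $\Delta_0$, and assume $\zeta>0$. Decrease $\delta$ so that $\kappa\delta\le c_1/4$. Put $\varepsilon=\kappa\delta/12$ and $\mu=1+\varepsilon$, and write $\pi_e=\pi_e(x_0)$. By Locality, choose $\ell$ and $\eta_*$ so that $|\mathbb EA_e-a(\pi_e)|\le\varepsilon$ for all $e$ at all rounds before $\zeta$.

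Order the motions by decreasing $\pi_e$, breaking ties arbitrarily. Call $e$ **carried** if $\pi_e\ge q+\delta$. The first motion is carried. No constant in Steps 1 and 2 depends on $T$.

*Step 1: a growing function.* Fix a carried $e$, and let $\bar a=a(\pi_e)\ge1+12\varepsilon$. For constants $\Lambda,L_0,J\ge1$, chosen in this order, define
$$
P=\sum_{e'\text{ after }e}\sqrt{z_{e'}}+\Lambda\sqrt{J+\Gamma},\qquad W=z_e-L_0\sqrt{z_e}\,P.
$$
We claim that, before $\zeta$,
$$
\mathbb EW^+\ge\mu W\quad\text{if }W>0\text{ and }z_{e'}\le z_e/L_0^2\text{ for all earlier }e'.\tag{10}
$$
Under these conditions, $J+\Gamma$ and every other $z_{e'}$ are at most $z_e/L_0^2$. In particular $\|\Delta\|=z_e\ge J$ and $z_e^+\le Cz_e$. For large $L_0$, (7) and (8) give
$$
|\mathbb Ez_e^+-\bar az_e|\le2\varepsilon z_e.
$$
For a later motion $e'$, (7) gives
$$
\sqrt{z_e^+z_{e'}^+}\le\sqrt{A_eA_{e'}z_ez_{e'}}+\sqrt{\mathcal R_eA_{e'}z_{e'}}+\sqrt{z_e^+\mathcal R_{e'}}.
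$$
Use (9), $\pi_{e'}\le\pi_e$, $c_1\ge4\varepsilon$, and Jensen's inequality. This yields
$$
\mathbb E\sqrt{z_e^+z_{e'}^+}\le(\bar a-3\varepsilon)\sqrt{z_ez_{e'}}+C_2\sqrt{z_e(J+\Gamma)},
$$
with $C_2$ independent of $\Lambda,L_0,J$. Next, $\sqrt{\bar a+2\varepsilon}\le(1+\bar a+2\varepsilon)/2\le\bar a-5\varepsilon$. So (5) gives
$$
\mathbb E\sqrt{z_e^+(J+\Gamma^+)}\le(\bar a-5\varepsilon)\sqrt{z_e(J+\Gamma)}+Cz_e^{1-1/(2n)}.
$$
Take $\Lambda\ge dC_2/\varepsilon$ and add these bounds:
$$
\mathbb E\big[\sqrt{z_e^+}\,P^+\big]\le(\bar a-3\varepsilon)\sqrt{z_e}\,P+C\Lambda z_e^{1-1/(2n)}.
$$
Since $z_e\ge J$, a large $J$ makes the last term at most $\varepsilon z_e/L_0$. Hence $\mathbb EW^+\ge(\bar a-3\varepsilon)W$, proving (10).

*Step 2: being overtaken does not stop growth.* Let $\bar\zeta=\min\{\zeta,T\}$. For $t\le\bar\zeta$, define
$$
\Psi_t=\mathbb E\big[\mu^{t-\bar\zeta}D_{\bar\zeta}\mid\mathcal F_t\big].
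$$
Then $\Psi_t=\mathbb E[\mu^{t-\nu}\Psi_\nu\mid\mathcal F_t]$ for any stopping time $\nu\in[t,\bar\zeta]$. We prove by induction along the order that, for every carried $e$ and every $L$,
$$
\Psi_t\ge c_LD_t\quad\text{whenever }e\text{ is }L\text{-prominent at }t.\tag{11}
$$

Let $\nu\ge t$ be the first time at which $\bar\zeta$ is reached or a condition in (10) fails. Optional stopping gives $W_t\le\mathbb E[\mu^{t-\nu}W_\nu\mid\mathcal F_t]$. In each case $\Psi_\nu\ge cW_\nu$:

- If $W_\nu\le0$, this is trivial.
- If $\nu=\bar\zeta$, then $\Psi_\nu=D_\nu\ge W_\nu$.
- Otherwise, the earlier motion with the largest $z_{e'}$ is $L_0^2$-prominent. It is carried, so the induction hypothesis applies. This case cannot occur for the first motion.

Therefore $\Psi_t\ge cW_t$ for all $t\le\bar\zeta$.

Now let $e$ be $L$-prominent at $t$, and apply Lemma 3. Its final state has $\Gamma\le z_e(L')^{-(1-1/n)}$, so a large $L'$ ensures $W\ge z_e/2\ge1/2$ there. On the steering event, $z_e$ does not decrease. At time $\min\{t+t_0,\bar\zeta\}$ we thus have $\Psi\ge c(1+z_e(t))\ge cD_t/L$. Taking the conditional expectation proves (11).

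*Step 3: a carried motion soon becomes prominent.* If $e$ is not carried, (9) gives
$$
\big(\mathbb E\sqrt{A_e}\big)^2\le1+\kappa\delta+\varepsilon-c_1\le1-c_1/2.
$$
Let $Z=\sum_{e\text{ not carried}}\sqrt{z_e}+\Lambda'\sqrt\Gamma$. For large $\Lambda'$, (5) and (7) give, before $\zeta$,
$$
\mathbb EZ^+\le(1-2c)Z+CD^{(1-1/n)/2}.
$$
If no carried motion is $L$-prominent, then $D>L$ and $Z\ge\sqrt{\|\Delta\|}$. For a large fixed $L$, this implies $Z\ge1$ and $\mathbb EZ^+\le(1-c)Z$.

Let $\nu$ be the first time at which $\zeta$ is reached or a carried motion is $L$-prominent. Since $Z_0\le C\eta^{-1/2}$, we have $\Pr(\nu>t)\le C\eta^{-1/2}(1-c)^t$. A large constant in $T$ gives $\Pr(\nu\le T/2)\ge1/2$.

*Step 4: from growth to probability.* By (4), $D^+\le BD$ for a constant $B>\mu$. In particular $D_{\bar\zeta}\le C/\eta$. Define $c_2\in(0,1)$ by $B^{c_2}=\mu$. On $\{\nu\le T/2,\ \nu<\zeta\}$,
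$$
D_{\bar\zeta}\le(C/\eta)^{1-c_2}\big(B^{\bar\zeta-\nu}D_\nu\big)^{c_2}\le(C/\eta)^{1-c_2}\mu^{\bar\zeta-\nu}D_\nu.
$$
Split $\Psi_\nu$ according to whether $\zeta>T$. By (11),
$$
c_LD_\nu\le C\eta^{-1}\mu^{-T/2}+(C/\eta)^{1-c_2}D_\nu\Pr(\zeta\le T\mid\mathcal F_\nu).
$$
Enlarge the constant in $T$ so that the first term is at most $c_L/2$. The conditional probability is then at least a constant times $\eta^{1-c_2}$. On $\{\nu=\zeta\le T/2\}$ it equals one. Step 3 completes the proof, with $c=c_2/2$ and $\eta_*$ small. ∎

### A.3 Proof of Theorem 1

**(a)** Before $T_\ell$, we have $\eta K\|\Delta_r\|\le2\ell$. For small $\ell$ and $\eta$, Locality gives $\mathbb EA_e\le1-c$ for every $e$. Put $U=\|\Delta\|_1+\Lambda\Gamma$. For large $\Lambda$, (5) and (7) give $\mathbb EU^+\le(1-c')U+C$, because $D^{1-1/n}$ is sublinear in $\|\Delta\|$.

Since $U_0=0$, it follows that $\mathbb E[U_r\mathbf 1\{r\le T_\ell\}]\le C$. The expected path length up to $\min\{R,T_\ell\}$ is thus at most $C\eta R$. Markov's inequality gives the claim.

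**(b)** Take $\delta=(\pi^*(x_0)-q)/2$. Let $\ell$ be at most half the radius in Proposition 1, and small enough that $\pi^*\ge q+\delta$ on the ball. While the process has not exited, each block of $T$ rounds produces an exit with conditional probability at least $\eta^{1-c}$. Thus $\mathbb ET_\ell\le T\eta^{-1+c}$. Decreasing $c$ absorbs $T$.

**(c)** Fix $\delta>0$. Split all sufficiently late rounds into consecutive blocks, where a block starting at $r$ has length $T=\lceil C\log(1/\eta_r)\rceil$. Since $\eta_r^{1-c}\ge T\eta_r$ eventually and $\sum_r\eta_r=\infty$, the sum of $\eta_r^{1-c}$ over block starts diverges.

Consider the event that $x_r$ converges to a point with $\pi^*>q+\delta$. By Proposition 1 and Lévy's conditional Borel–Cantelli lemma, almost surely on this event infinitely many blocks have $\zeta\le r+T$. But convergence implies, uniformly over $t\in[r,r+T]$,
$$
\|x_t-x_r\|\to0,\qquad\eta_rK\|\Delta_t\|=\frac{\eta_r}{\eta_{t-1}}\|x_t-x_{t-1}\|\to0.
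$$
So the event is null. Take a union over rational $\delta$. Finally, $\pi^*\ge1/2$ everywhere, so $Q$ is empty when $q<1/2$. ∎

### A.4 Proof of Theorem 2

Put $\psi=2q-1-\chi>0$ and $w(x)=(w_j(x_j))_j$. Suppose $\rho z_e>H$ for $e=(j,\sigma)$. Then every local step has $\sigma u_j>0$, so every local query point $y$ satisfies $\sigma y_j\le\sigma x_{r,j}$. Monotonicity of the $w_{ij}$ gives
$$
\mathbb EY_e\le\tfrac12\big(1+\sigma w_j(x_{r,j})+\chi\big),\qquad\text{so}\qquad\mathbb EA_e\le1+\tfrac\kappa2\big(\sigma w_j(x_{r,j})-\psi\big).
$$
Sum (7) over all motions. Those with $\rho z_e\le H$ change only the constant, so
$$
\mathbb E\|\Delta^+\|_1\le\|\Delta\|_1+\tfrac\kappa2\big(\langle w(x_r),\Delta\rangle-\psi\|\Delta\|_1\big)+C_3(1+\Gamma).
$$
Let $U=\|\Delta\|_1+C_3\Gamma/(1-\theta)$. Apply (5) and absorb its sublinear term:
$$
\mathbb EU^+\le U+\tfrac\kappa2\big(\langle w(x_r),\Delta\rangle-\tfrac\psi2\|\Delta\|_1\big)+C.
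$$
Set $x_{-1}=x_0$. Convexity gives $\eta K\langle w(x_r),\Delta_r\rangle\le M(x_{r-1})-M(x_r)$. Hence the energy $\mathcal E_r=M(x_{r-1})+(2\eta K/\kappa)U_r$ satisfies
$$
\mathbb E[\mathcal E_{r+1}\mid\mathcal F_r]\le\mathcal E_r-\tfrac\psi2\|x_r-x_{r-1}\|_1+C\eta.
$$
Since $\mathcal E_0=M(x_0)$ and $\mathcal E_r\ge\inf M$, summation proves (2).

In Proposition 1, the event $\zeta\le r+T$ forces $\sum_{t=r}^{r+T}\|x_t-x_{t-1}\|_1>\ell$. Each step belongs to at most $T+1$ such windows. Therefore
$$
\ell\eta^{1-c}\sum_{r<R}\Pr\big(\pi^*(x_r)\ge q+\delta\big)\le(T+1)\,\mathbb E\sum_{t=1}^{R+T}\|x_t-x_{t-1}\|_1.\tag{12}
$$
Insert (2), use $\eta T\le1$, and decrease $c$ to absorb the logarithm. This proves (3). ∎

**Remark (Sharpness).** Inequality (12) does not use Assumption 3. If $q<1/2$ and $\delta=1/2-q$, every probability on its left equals one. The long-run expected path length per round is then at least $\ell\eta^{1-c}/(T+1)$, which is not $O(\eta)$.

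### A.5 Proof of Theorem 3

**(a)** For honest clients take $w_{ij}=2\pi_{ij}-1$ and $\chi_i=0$. For corrupted clients take $w_{ij}=0$ and $\chi_i=1$. Then $\chi=\omega$, and $M$ is bounded below because $\bar\pi>1/2$. If $\|x\|>X$, then $\pi^*(x)\ge(1-\omega)\bar\pi>q$. Apply (3).

**(b)** Let each corrupted gradient, independently of $x$ and of the past, be uniform on $[G',2G']^d$ with probability close to one, and uniform on $[-b,b]^d$ otherwise. Here $G'$ is much larger than the honest bound $G$. This law satisfies Assumption 2.

Call a round *loud* if all its corrupted draws are of the first kind. Rounds are independently loud with probability $1-p$, where we may make $p>0$ arbitrarily small. Call a round *good* if it and its predecessor are loud. The constants below do not depend on $p$.

In a good round, $v_{r,j}\ge(1-\beta_2)G'^2/N$. Hence honest steps have $\|h\|\le CG/G'$. Corrupted steps have $h_j\ge\sqrt{1-\beta_2}/3$ for large $G'$. Fix $G'$ so large that
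$$
c_3:=\omega\gamma(1-\rho)\sqrt{1-\beta_2}/3-\alpha CG/G'>0.
$$
Then good rounds satisfy $\Delta_j^+\ge a(F_j)\Delta_j+c_3$. Put $y_j=\max\{-\Delta_j,0\}$. We get $y_j^+\le a(F_j)y_j$, and AM–GM gives $\Gamma(y^+)\le\theta\Gamma(y)$.

Suppose a corrupted step of a good round trusts $j$ with $u_j<0$. As in Lemma 1, there are $n$ coordinates $j'$ with $s_{j'}\le s_j<0$. Each satisfies $|u_j|/2\le|u_{j'}|\le y_{j'}$, because $h_{j'}>0$. So $|u_j|\le2\Gamma(y)$. Every corrupted step therefore has $\phi_ju_j\ge\gamma u_j-2\alpha\Gamma(y)$. Averaging with the honest steps gives
$$
y_j^+\le a(1-\omega)y_j+2\alpha\Gamma(y).
$$
Since $\omega>1-q$, we have $a(1-\omega)<1$. For large $\Lambda$, the quantity $Z=\|y\|+\Lambda\Gamma(y)$ thus satisfies $Z^+\le\lambda Z$ in good rounds, with $\lambda\in(0,1)$. In all rounds, $Z^+\le C_4(1+Z)$ for some $C_4>1$.

Extend the loudness indicators to a two-sided i.i.d. sequence. Put $\lambda_t=\lambda$ for good $t$ and $\lambda_t=C_4$ otherwise. Define the stationary ergodic sequence
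$$
\hat Z_r=C_4\sum_{t<r}\mathbf 1\{t\text{ not good}\}\prod_{t<t'<r}\lambda_{t'}.
$$
A round that is not loud spoils at most two rounds. By Cauchy–Schwarz, for small $p$,
$$
\mathbb E\hat Z_r\le C_4\sqrt{2p}\sum_{l\ge0}\lambda^l\big(1+p(C_4/\lambda)^4\big)^{(l+1)/2}=O(\sqrt p).
$$
The event that the artificial round $-1$ is not loud has positive probability and is independent of the algorithm, so we may condition on it. Then $Z_r\le\hat Z_r$ for $r\ge0$, and
$$
\Delta_{r+1,j}\ge c_3\mathbf 1\{r\text{ good}\}-\alpha H\mathbf 1\{r\text{ not good}\}-\rho\alpha\hat Z_r.
$$
For small $p$, the right side has positive stationary mean. By the ergodic theorem, $\liminf_R R^{-1}\sum_{r\le R}\Delta_{r,j}>0$ almost surely. Hence $x_{R,j}\to-\infty$. ∎

## Appendix B: Limitations and Future Work

**Scope of the Gate.** For large $d$, Assumption 1 excludes unguarded ACT with $\tau=1/2$ and $q<1$, because many disagreeing coordinates may be amplified together. We do not know whether the theorems extend to that case. The guarded version coincides with ACT at every step with at least $k$ positive scores. Hard masking and weight decay are also not covered.

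**Strength of the Conclusions.** Theorem 2 proves concentration in time average. It does not prove convergence of the last iterate or locate the iterates within $Q$.

**Constants and Order of Limits.** The thresholds are explicit, but the steering probability in Lemma 3 is exponentially small in $dSK$. In Theorem 3(a), the required stepsize depends on the corruption. The result describes the small-stepsize limit and is not a security guarantee at a fixed stepsize.
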